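\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\mathbf{s}}

\title{A Characterization of Convex Cycle-based Degradation Models for Battery Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Battery degradation is commonly priced by summing a stress function over the rainflow cycles of the state of charge. Shi, Xu, Tan and Zhang proved that this cost is convex when the stress is a convex function of cycle depth alone. Measured stress also depends on the level at which a cycle takes place. In this paper the stress is an arbitrary continuous function of the two end levels of a half cycle. We prove that the rainflow cost is convex for every horizon if and only if this function is convex and satisfies the Monge inequality. The Monge inequality alone is equivalent to submodularity of the cost, and it also determines the complexity of operation. When it holds, scheduling on a scenario tree and a grid of levels is a single minimum cut, even if the cost is not convex. When it fails for a smooth nonnegative stress, the same problem is NP-hard. A case study classifies several models that combine depth with mean state of charge.
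\end{abstract}

\section{Introduction}
The cost of operating a battery is largely the cost of wearing out its cells. A standard way to estimate this wear is to split the state of charge (SoC) profile into cycles by the rainflow algorithm and to charge each cycle according to a stress function. The cycles change abruptly as the profile varies, so it is not evident which stress functions give a cost that can be optimized.

Earlier work falls into two groups. In the first, stress depends only on cycle \emph{depth}. Shi, Xu, Tan and Zhang~\cite{shi17} proved that a convex depth stress gives a convex cost. The journal version~\cite{shi19} notes that charging and discharging may have different depth stresses. Xu et al.~\cite{xu18f} gave a piecewise linear formulation for market dispatch, and Bansal et al.~\cite{bansal} expressed the depths through an incidence matrix that depends on the profile. In these models a cycle between 0\% and 20\% costs the same as one between 80\% and 100\%.

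In the second group, cost depends on the SoC \emph{level}. Aging tests show such a dependence~\cite{ecker}, and the life assessment model of~\cite{xu18m} multiplies the depth stress by a function of the mean SoC. This factor is explicitly left out of the dispatch model in~\cite{xu18f}. Chen and Tong~\cite{chen} gave a sufficient condition for convexity of SoC-dependent marginal bids, but their cost involves no cycle counting. To our knowledge, no convexity criterion was known for rainflow costs that depend on both depth and level.

This paper makes two contributions.
\begin{enumerate}
\item We determine exactly which rainflow costs are convex when stress may depend on depth, mean SoC and direction, with calendar aging included (Theorem~\ref{thm:main}). The theorem of~\cite{shi17,shi19} is the sufficiency half of the depth-only case. We also determine which costs are submodular (Theorem~\ref{thm:sub}), and show that letting stress depend on the timing of a cycle yields no further convex models (Theorem~\ref{thm:time}).
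\item We prove a complexity dichotomy for operation under uncertainty (Theorem~\ref{thm:alg}). Its tractable side includes nonconvex models with the SoC factor of~\cite{xu18m}.
\end{enumerate}

The proofs start from a known fact of fatigue analysis: rainflow counts equal interval crossing counts, so damage is a superposition of the switching counts of relays. This is due to Rychlik~\cite{rychlik} and to Brokate, Dre{\ss}ler and Krej\v{c}\'{\i}~\cite{bdk}; see also~\cite{bs}. Lemmas~\ref{lem:cross} and~\ref{lem:expand} are versions of it, proved here for completeness. Our passage from submodularity to convexity adapts Lov\'asz's theorem on extensions of set functions~\cite{lovasz} to nonlinear pieces.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:convex} states the characterization and outlines its proof. Section~\ref{sec:alg} treats battery operation, and Section~\ref{sec:case} is a case study. Section~\ref{sec:proof} contains the proof of the characterization, and Section~\ref{sec:con} concludes. The remaining proofs are in the Appendix.

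\section{Model}\label{sec:model}
\subsection{Battery degradation model}
Let $\s\in[0,1]^T$, $T\ge2$, be an SoC profile. A half cycle from level $a$ to level $b$ costs $\Psi(a,b)$, where $\Psi$ is continuous and $\Psi(a,a)=0$. A full cycle consists of two opposite half cycles. Spending one period at level $a$ causes calendar aging $g(a)$, where $g$ is continuous and may be zero. The degradation cost is
\begin{equation}\label{eq:cost}
f_T(\s)=\sum_{\text{half cycles }a\to b}\Psi(a,b)+\sum_{t=1}^{T-1}\frac{g(s_t)+g(s_{t+1})}{2}.
\end{equation}
We combine the two parts into one \emph{stress function}
\[
W(a,b)=\Psi(a,b)+\tfrac12\big(g(a)+g(b)\big).
\]
Every continuous $W:[0,1]^2\to\mathbb R$ arises in this way, with $g(a)=W(a,a)$.

\subsection{Rainflow cycle counting algorithm}
We use the four-point rainflow algorithm, as in~\cite{shi19,xu18f}, and record its output as arcs between time indices. Start with the list $1,\dots,T$ and apply the following rules for as long as possible.
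\begin{itemize}
\item \emph{Rule 1.} If $i,j,k$ are consecutive in the list and $s_j$ lies weakly between $s_i$ and $s_k$, delete $j$ and record the loop $j\to j$.
\item \emph{Rule 2.} If $i,j,k,l$ are consecutive and $s_i\le s_k\le s_j\le s_l$ or $s_i\ge s_k\ge s_j\ge s_l$, delete $j,k$ and record the full cycle $j\to k$, $k\to j$.
\end{itemize}
The final list is the \emph{residue}. Record a half cycle $i\to j$ for each consecutive pair in it. In the resulting arc set $\mathcal A$, each $t<T$ is the tail of exactly one arc, and each $t>1$ is the head of exactly one arc. Hence
\begin{equation}\label{eq:arcs}
f_T(\s)=\sum_{(i\to j)\in\mathcal A}W(s_i,s_j).
\end{equation}
Section~\ref{sec:proof} shows that this value does not depend on the order of the deletions.

\subsection{Stress function}
The function $W$ is \emph{Monge} if
\begin{equation}\label{eq:monge}
W(a,b)+W(a',b')\le W(a,b')+W(a',b)\qquad\text{for all } a\le a',\ b\le b'.
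\end{equation}
For $a<a'<b<b'$, this says that two overlapping half cycles cost no more than the nested pair with the same end levels. The function $g$ cancels from~\eqref{eq:monge}.

Call $\Psi$ \emph{regular} if it is nonnegative and $C^2$ on $\{(a,b)\in(0,1)^2:a\ne b\}$. For regular $\Psi$,
\begin{equation}\label{eq:test}
W\text{ is Monge}\iff \partial_a\partial_b\Psi\le0\text{ off the diagonal}.
\end{equation}
To see the reverse implication, cut both sides of $[a,a']\times[b,b']$ at the numbers $a,a',b,b'$. Each piece either lies on one side of the diagonal or is a square $[x,y]^2$. On such a square, \eqref{eq:monge} reads $\Psi(x,y)+\Psi(y,x)\ge0$.

\section{Convexity}\label{sec:convex}
\begin{theorem}[Characterization of convex rainflow costs]\label{thm:main}
For a continuous $W:[0,1]^2\to\mathbb R$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f_T$ is convex on $[0,1]^T$ for every $T\ge2$;
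\item[(ii)] $f_2$ and $f_4$ are convex;
\item[(iii)] $W$ is convex and Monge.
\end{enumerate}
If $g=0$, they are also equivalent to convexity of $f_T$ for any single $T\ge4$. Convexity of $f_2$ and $f_3$ does not suffice.
\end{theorem}

The two conditions in (iii) have separate roles. Convexity of $W$ controls the cost while the pairing of turning points stays fixed. The Monge inequality controls the change of slope when two turning points exchange partners.

For a depth-only stress $W(a,b)=\varphi(b-a)$, the second condition follows from the first. Indeed, $b-a$ and $b'-a'$ lie between $b-a'$ and $b'-a$, and the two pairs have the same sum. Taking $\varphi(x)=\Phi(|x|)$, with $\Phi$ convex, nondecreasing and zero at zero, recovers the theorem of~\cite{shi17}. In general neither condition implies the other. A calendar aging term can restore convexity of $W$, but it can never repair a failure of~\eqref{eq:monge}.

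The proof that (iii) implies (i) has three steps, which we outline next. The details are in Section~\ref{sec:proof}.

\subsection{Crossing decomposition}
Fix real numbers $u<v$. Label a sample L if $s_t\le u$ and H if $s_t\ge v$, and discard the unlabelled samples. Let $U(\s;u,v)$ and $D(\s;u,v)$ count the adjacent pairs LH and HL in the resulting word. For profiles with values in $\{x_0<\dots<x_m\}$, we obtain
\begin{equation}\label{eq:expand}
f_T(\s)=\sum_{t<T}h_1(s_t)+\sum_{t>1}h_2(s_t)+\sum_{p<q}\big[\mu_{pq}U(\s;x_p,x_q)+\mu'_{pq}D(\s;x_p,x_q)\big].
\end{equation}
The weights $\mu,\mu'$ are nonnegative if $W$ is Monge.

\subsection{Submodularity}
A function $f$ is \emph{submodular} if $f(\s\vee\s')+f(\s\wedge\s')\le f(\s)+f(\s')$, where $\vee$ and $\wedge$ are the entrywise maximum and minimum. The crossing counts are not convex, but they are submodular. This gives a result that needs no convexity assumption.

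\begin{theorem}\label{thm:sub}
The cost $f_T$ is submodular for every $T\ge2$ if and only if $W$ is Monge.
\end{theorem}

\subsection{Joining the order cells}
An \emph{order cell} is a set $\{\s\in[0,1]^T:s_{\tau(1)}\le\dots\le s_{\tau(T)}\}$, where $\tau$ is a permutation. On each cell, \eqref{eq:arcs} holds with a fixed arc set, so $f_T$ is convex there. Submodularity forces the slope of $f_T$ along a line not to drop when the line enters a new cell. Thus $f_T$ is convex on the whole cube.

\subsection{Stress that depends on timing}
One might also let the cost of a cycle depend on its duration, its average rate or the time of day, or price full cycles independently of half cycles. Convexity excludes all of these.

\begin{theorem}\label{thm:time}
Fix $T\ge4$. Let $H_{ij}$ $(1\le i<j\le T)$ and $F_{ij}$ $(1<i<j<T)$ be continuous functions on $[0,1]^2$ that vanish on the diagonal. For a profile with distinct entries, charge $H_{ij}(s_i,s_j)$ for each half cycle $i\to j$ of the residue, and $F_{ij}(s_i,s_j)$ for each full cycle on $i<j$. This cost extends to a convex function on $[0,1]^T$ if and only if there is a convex Monge function $W$ such that, for all $i,j$,
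\[
H_{ij}(a,b)=W(a,b),\qquad F_{ij}(a,b)=W(a,b)+W(b,a).
\]
\end{theorem}
The proof is in Appendix~\ref{app:time}.

\section{Minimum Cut Algorithm}\label{sec:alg}
When $W$ is convex and Monge, Theorem~\ref{thm:main} makes operation with a concave revenue and linear constraints a convex program. This section shows that the Monge inequality alone is enough for global optimization on a grid.

\subsection{Battery operation in markets}
Prices and signals are described by a scenario tree with $n$ nodes, in which every path from the root to a leaf has $T$ nodes. Node $\nu$ has probability $\pi_\nu>0$ and parent $\nu^-$. A policy assigns to each node a level $s_\nu$ in the grid $\{x_q=q/m:0\le q\le m\}$. Write $\s^\omega$ for the profile along the path to leaf $\omega$. The problem is to minimize
\begin{equation}\label{eq:problem}
J=\sum_\nu\pi_\nu c_\nu(s_\nu)+\sum_{\nu\ne\text{root}}\pi_\nu\psi_\nu(s_\nu-s_{\nu^-})+\sum_{\text{leaves }\omega}\pi_\omega f_T(\s^\omega).
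\end{equation}
The state costs $c_\nu$ are arbitrary, and can encode SoC limits and initial or terminal conditions. The step costs $\psi_\nu$ are convex. For example, consider a concave revenue per step, with power ratings and efficiencies as in~\cite{shi17}. Minimizing the negative revenue over the charging and discharging powers at a fixed SoC increment gives such a $\psi_\nu$.

The costs $c_\nu,\psi_\nu$ are given as tables with entries in $\mathbb Q\cup\{+\infty\}$. For complexity statements, $W$ is a fixed function that can be evaluated to $k$ bits at rational points in polynomial time. Solving~\eqref{eq:problem} means finding a policy within $2^{-k}$ of the optimum, with $k$ counted in the input size.

\begin{theorem}[Complexity of operation]\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(a)] If $W$ is Monge, problem~\eqref{eq:problem} reduces exactly to one minimum cut in a network with $O(nm^2)$ vertices and arcs. It is therefore solvable in polynomial time.
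\item[(b)] For every regular $\Psi$ that is not Monge, problem~\eqref{eq:problem} is NP-hard. This holds even if $\psi_\nu=0$, the tree branches only at its last step, and the required accuracy is inverse polynomial.
\item[(c)] With a single scenario, problem~\eqref{eq:problem} can be solved for every $W$ in $O(T^4m^4)$ arithmetic operations and evaluations of $W$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, a regular model makes~\eqref{eq:problem} tractable exactly when it is Monge. The reduction in (b) uses the state costs to restrict each node to at most two levels. We do not claim hardness when the state costs are convex. Part (c) shows that uncertainty is needed for hardness. We prove (a) here, and (b) and (c) in Appendices~\ref{app:hard} and~\ref{app:dp}.

\subsection{Minimum cut algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Consider a function of binary variables that is a sum of linear terms and terms $\lambda(z-z')_+$ with $\lambda\in[0,\infty]$. Up to a constant, it is the cut function of a network: the term $\lambda(z-z')_+$ is an arc from $z$ to $z'$ of capacity $\lambda$, and linear terms are arcs from the source or to the sink. An infinite capacity imposes $z\le z'$. We put $J$ in this form. The encoding of levels and convex step costs follows Ishikawa~\cite{ishikawa}.

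Let $y_{\nu,q}=\mathbf 1[s_\nu\ge x_q]$, with the constraints $y_{\nu,q+1}\le y_{\nu,q}$. Put $y_{\nu,q}=1$ for $q\le0$ and $y_{\nu,q}=0$ for $q>m$. Every finite function of $s_\nu$ is affine in these variables. The level $x_q$ is forbidden by the constraint $y_{\nu,q}\le y_{\nu,q+1}$.

Let $e=m(s_\nu-s_{\nu^-})$. A convex step cost is an affine function of $e$ plus $O(m)$ terms $\lambda(e-r)_+$ or $\lambda(r-e)_+$, with integer $r$ and $\lambda\in[0,\infty]$. We have
\[
(e-r)_+=\sum_{q\in\mathbb Z}(y_{\nu,q+r}-y_{\nu^-,q})_+,
\]
and a symmetric formula for $(r-e)_+$. This uses $O(m^2)$ arcs per node.

Now expand the degradation cost by~\eqref{eq:expand}. For each $p<q$, introduce binary variables $z_\nu$ with $y_{\nu,q}\le z_\nu\le y_{\nu,p+1}$. By Lemma~\ref{lem:relay} below,
\[
\sum_\omega\pi_\omega U(\s^\omega;x_p,x_q)=\min_z\sum_{\nu\ne\text{root}}\pi_\nu(z_\nu-z_{\nu^-})_+ .
\]
One variable per node suffices because the minimizer in that lemma depends only on the past, and so serves all scenarios at once. A second family of variables handles $D$. Since $\mu,\mu'\ge0$, all capacities are nonnegative, and we have added $O(m^2)$ vertices and arcs per node. Computing the finite capacities to $k+O(\log nm)$ binary places gives accuracy $2^{-k}$.
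\end{proof}

\section{Case study}\label{sec:case}
Let $d=|b-a|$ be the depth and $\sigma=(a+b)/2$ the mean SoC of a half cycle. Consider
\[
\Psi=d^{\beta}S(\sigma),\qquad g=0,
\]
where $\beta>1$ and $S$ is positive and $C^2$. This $\Psi$ is regular and $C^1$, so its convexity is decided by the Hessian off the diagonal. There we also have $\partial_a\partial_b=\frac14\partial_\sigma^2-\partial_d^2$. Using~\eqref{eq:test} and the range $d\le2\min(\sigma,1-\sigma)$, we get
\begin{align}
\Psi\text{ is convex}&\iff(\beta-1)SS''\ge\beta(S')^2\ \text{ on }[0,1],\label{eq:c1}\\
\Psi\text{ is Monge}&\iff\min(\sigma,1-\sigma)^2S''\le\beta(\beta-1)S\ \text{ on }[0,1].\label{eq:c2}
\end{align}
Table~\ref{tab} applies these tests to three families with rational parameters. In the second row, \eqref{eq:c1} is an equality, and \eqref{eq:c2} reduces to $\min(\sigma,1-\sigma)|w'|\le w$, which follows from positivity of $w$.

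\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
SoC factor $S(\sigma)$ & Convex cost & Nonconvex cost, minimum cut & NP-hard\\\hline
$e^{k\sigma}$ & $k=0$ & $0<k^2\le4\beta(\beta-1)$ & $k^2>4\beta(\beta-1)$\\\hline
$w(\sigma)^{1-\beta}$, $w>0$ affine & always & never & never\\\hline
$1+\kappa(\sigma-\frac12)^2$, $\beta=2$, $\kappa\ge0$ & $\kappa\le4/3$ & $4/3<\kappa\le4$ & $\kappa>4$\\\hline
\end{tabular}
\caption{Classification of the stress functions $d^\beta S(\sigma)$.}\label{tab}
\end{table}

The SoC factor in~\cite{xu18m} is exponential with $k=1.04$. Combine it with the exponent $\beta=1.3$ of~\cite{shi17} or $\beta=2.03$ of~\cite{xu18f}. In both cases the cost is not convex, but $k^2<1.56\le4\beta(\beta-1)$, so the minimum cut gives a globally optimal policy on the grid.

The second row also supplies a convex substitute. Take $\beta=2$ and $k=1.04$, and let $w$ be the chord of $e^{-k\sigma}$ over $[0,1]$. Then $1\le w(\sigma)e^{k\sigma}\le1.15$. Hence the convex model $d^2/w(\sigma)$ is within a factor $1.15$ of the exponential model on every profile. For a depth-only model the corresponding factor is at least $e^k\approx2.83$, as shallow half cycles near $0$ and $1$ show.

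\section{Proof}\label{sec:proof}
\subsection{Crossings and order cells}
\begin{lemma}\label{lem:cross}
For any order of deletions and any $u<v$, the number of arcs from an L sample to an H sample is $U(\s;u,v)$. The number from H to L is $D(\s;u,v)$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat $U$. We first check that each deletion lowers the count $U$ of the current list by the number of L to H arcs it records.

Under Rule 1, the deleted sample is unlabelled or has a neighbor with the same label, so $U$ is unchanged. Consider Rule 2 with $s_i\le s_k\le s_j\le s_l$. If $k$ is L then so is $i$, and if $j$ is H then so is $l$. If both hold, LHLH becomes LH, and exactly one recorded arc goes from L to H. If only the first holds, $i,k$ are L and $j$ is not H. If only the second holds, $j,l$ are H and $k$ is not L. If neither holds, $j,k$ are unlabelled. In these three cases $U$ is unchanged and no recorded arc goes from L to H. The other form of Rule 2 is the same, with HLHL becoming HL.

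It remains to show that each pair LH of the residue is adjacent in the residue itself. Otherwise the residue contains consecutive levels $r_0,\dots,r_\ell$, $\ell\ge2$, with $r_0\le u$, $r_\ell\ge v$ and all others in $(u,v)$. The steps strictly alternate, since Rule 1 does not apply. The first and last steps rise, so $\ell\ge3$. The first step is longer than the second, and the last is longer than the one before it. So a shortest step among those joining two unlabelled samples is no longer than either neighboring step. Rule 2 then applies, a contradiction.
\end{proof}

By inclusion and exclusion, the counts in Lemma~\ref{lem:cross} determine the multiset of level pairs $(s_i,s_j)$ of the arcs with $s_i\ne s_j$. Hence~\eqref{eq:cost} does not depend on the order of deletions.

\begin{lemma}\label{lem:cell}
For each order cell there is one arc set for which~\eqref{eq:arcs} holds on the entire closed cell. In particular, $f_T$ is continuous.
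\end{lemma}
\begin{proof}
Take the arc set $\mathcal A$ of a profile $\s^\circ$ with distinct entries in the cell. Let $\s$ be in the cell and let $u<v$. The L samples and the H samples of $\s$ are disjoint initial and final segments of the order defining the cell. So some $u^\circ<v^\circ$ give $\s^\circ$ the same labels. By Lemma~\ref{lem:cross} for $\s^\circ$, the set $\mathcal A$ has $U(\s;u,v)$ arcs from L to H and $D(\s;u,v)$ arcs from H to L. Thus $\mathcal A$, evaluated at $\s$, has the correct multiset of unequal level pairs. It also gives the correct calendar term, since its tails are $1,\dots,T-1$ and its heads are $2,\dots,T$.
\end{proof}

\subsection{Submodularity}
\begin{lemma}\label{lem:expand}
If $W$ is Monge and $x_0<\dots<x_m$, then~\eqref{eq:expand} holds for some functions $h_1,h_2$ and some weights $\mu_{pq},\mu'_{pq}\ge0$.
\end{lemma}
\begin{proof}
Choose $h_1,h_2$ so that $V_{p,q}=W(x_p,x_q)-h_1(x_p)-h_2(x_q)$ vanishes for $q=p$ and for $q=p-1$. To do so, set $h_2(x_0)=0$ and solve successively for $h_1(x_0),h_1(x_1),h_2(x_1),h_1(x_2),\dots$. Define $\mu'_{p,p+1}=0$ and
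\begin{align*}
\mu_{pq}&=V_{p,q}-V_{p+1,q}-V_{p,q-1}+V_{p+1,q-1}&&(q\ge p+1),\\
\mu'_{pq}&=V_{q,p}-V_{q,p+1}-V_{q-1,p}+V_{q-1,p+1}&&(q\ge p+2).
\end{align*}
The functions $h_1,h_2$ cancel in these expressions, so they are nonnegative by~\eqref{eq:monge}. Note that $\mu_{p,p+1}=V_{p,p+1}$. Induction on $Q-P\ge0$ gives
\[
V_{P,Q}=\sum_{P\le p<q\le Q}\mu_{pq},\qquad V_{Q,P}=\sum_{P\le p<q\le Q}\mu'_{pq}.
\]
Insert these in~\eqref{eq:arcs}, exchange the sums, and apply Lemma~\ref{lem:cross}.
\end{proof}

Call $\mathbf z\in\{0,1\}^T$ \emph{admissible} for $\s$ if $z_t=0$ whenever $s_t\le u$ and $z_t=1$ whenever $s_t\ge v$.

\begin{lemma}\label{lem:relay}
With minima taken over admissible $\mathbf z$,
\[
U(\s;u,v)=\min\sum_{t<T}(z_{t+1}-z_t)_+,\qquad D(\s;u,v)=\min\sum_{t<T}(z_t-z_{t+1})_+ .
\]
Each minimum is attained by a rule in which $z_t$ depends only on $s_1,\dots,s_t$. Both $U$ and $D$ are submodular in $\s$.
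\end{lemma}
\begin{proof}
Each pair LH forces an upward jump of $\mathbf z$, and these jumps lie in disjoint time intervals. For equality, let $z_t=0$ if the latest label up to time $t$ is L, and $z_t=1$ if it is H or if there is none.

Let $\mathbf z,\mathbf z'$ be minimizers for $\s,\s'$. Then $\mathbf z\vee\mathbf z'$ is admissible for $\s\vee\s'$, and $\mathbf z\wedge\mathbf z'$ is admissible for $\s\wedge\s'$. Each term $(z_{t+1}-z_t)_+$ is submodular on $\{0,1\}^2$. Summing over $t$ gives $U(\s\vee\s')+U(\s\wedge\s')\le U(\s)+U(\s')$. The argument for $D$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $W$ be Monge. Given $\s,\s'$, apply Lemma~\ref{lem:expand} to the set of their entries. Functions of a single entry satisfy the submodular inequality with equality, and Lemma~\ref{lem:relay} handles the other terms. Conversely, $f_2=W$, and submodularity of $W$ is~\eqref{eq:monge}.
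\end{proof}

\subsection{Sufficiency}
\begin{lemma}\label{lem:glue}
Let $f:[0,1]^T\to\mathbb R$ be submodular. If $f$ agrees on each order cell with a convex $C^1$ function on the cube, then $f$ is convex.
\end{lemma}
\begin{proof}
The function $f$ is continuous, so it suffices to prove convexity on segments $[\mathbf x,\mathbf y]$ for a dense set of endpoint pairs. Take $\mathbf x$ in the open cube with distinct entries. The points with more than one tied pair of entries lie in finitely many subspaces of codimension two. The segment avoids them unless $\mathbf y$ lies in one of finitely many hyperplanes. Take any other $\mathbf y$ in the open cube. Along the segment, $f$ then has finitely many convex $C^1$ pieces. We show that its slope does not drop at a breakpoint $\mathbf w$.

Exactly one pair is tied at $\mathbf w$, say $w_i=w_j$. Near $\mathbf w$, $f$ equals a $C^1$ function $f^+$ on $\{s_i\ge s_j\}$ and a $C^1$ function $f^-$ on $\{s_i\le s_j\}$. They agree on $\{s_i=s_j\}$, so
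\[
\nabla f^+(\mathbf w)-\nabla f^-(\mathbf w)=\lambda(\mathbf e_i-\mathbf e_j)
\]
for some real $\lambda$. For small $\epsilon>0$, submodularity gives
\[
f^+(\mathbf w+\epsilon\mathbf e_i)+f^-(\mathbf w+\epsilon\mathbf e_j)\ge f^-(\mathbf w)+f^-(\mathbf w+\epsilon\mathbf e_i+\epsilon\mathbf e_j).
\]
The first-order terms yield $\partial_if^+(\mathbf w)\ge\partial_if^-(\mathbf w)$, so $\lambda\ge0$. With $\mathbf v=\mathbf y-\mathbf x$, the slope changes at $\mathbf w$ by $\lambda|v_i-v_j|\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii)$\Rightarrow$(i)]
If $W$ is $C^1$, combine Lemma~\ref{lem:cell}, Theorem~\ref{thm:sub} and Lemma~\ref{lem:glue}. In general, let $(X,Y)$ have a smooth density with compact support in $(0,1)^2$, and put
\[
W_\epsilon(a,b)=\mathbb E\,W\big((1-\epsilon)a+\epsilon X,\ (1-\epsilon)b+\epsilon Y\big).
\]
This function is smooth, convex and Monge, and tends uniformly to $W$ as $\epsilon\to0$. By~\eqref{eq:arcs}, $f_T$ is a limit of convex functions.
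\end{proof}

\subsection{Necessity}
\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). Assume (ii). Then $W=f_2$ is convex. Let $\partial^-$ and $\partial^+$ denote left and right derivatives in the second argument. We claim that
\begin{equation}\label{eq:slope}
\partial^-W(c,b)\le\partial^+W(a,b)\qquad\text{for } a<c,\quad b\in(0,1)\setminus\{a,c\}.
\end{equation}
If $a<c<b$, then for $x$ near $b$,
\[
f_4(a,b,c,x)=\begin{cases}W(a,b)+W(b,c)+W(c,x),&x\le b,\\ W(a,x)+W(b,c)+W(c,b),&x\ge b.\end{cases}
\]
If $b<a<c$, then for $x$ near $b$,
\[
f_4(c,b,a,x)=\begin{cases}W(c,x)+W(b,a)+W(a,b),&x\le b,\\ W(c,b)+W(b,a)+W(a,x),&x\ge b.\end{cases}
\]
In both cases, convexity in $x$ gives~\eqref{eq:slope}. If $a<b<c$, take $0<b_1<b<b_2<1$. The two cases just proved and the convexity of $W(b,\cdot)$ give
\[
\partial^-W(c,b_1)\le\partial^+W(b,b_1)\le\partial^-W(b,b_2)\le\partial^+W(a,b_2).
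\]
Let $b_1\uparrow b$ and $b_2\downarrow b$. The left derivative of a convex function is left continuous and its right derivative is right continuous, so~\eqref{eq:slope} follows.

The function $W(a,\cdot)-W(c,\cdot)$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. By~\eqref{eq:slope}, its derivative is nonnegative almost everywhere. It is therefore nondecreasing, which is~\eqref{eq:monge}. This proves (iii).

If $g=0$, repeating the last sample does not change the cost. So convexity of one $f_T$ with $T\ge4$ implies (ii).

Finally, let $W$ be convex, nonnegative and zero on the diagonal. If $b=(1-\lambda)a+\lambda c$ with $\lambda\in[0,1]$, then $W(a,b)\le\lambda W(a,c)$ and $W(b,c)\le(1-\lambda)W(a,c)$. If $b$ is not between $a$ and $c$, the same inequalities give $W(a,c)\le\max\{W(a,b),W(b,c)\}$. Hence
\[
f_3(a,b,c)=\max\{W(a,c),\ W(a,b)+W(b,c)\},
\]
which is convex. Take $W=(b-a)^2/(1-|\sigma-\frac12|)$, where $\sigma=(a+b)/2$. It is convex, being the square of a linear function divided by a positive concave function. It is not Monge, since
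\[
W(0,\tfrac45)+W(\tfrac15,1)=\tfrac{64}{45}>\tfrac{34}{25}=W(0,1)+W(\tfrac15,\tfrac45).
\]
So $f_2$ and $f_3$ are convex and $f_4$ is not.
\end{proof}

\section{Conclusion}\label{sec:con}
A rainflow degradation cost is convex for all horizons exactly when its stress function is convex and Monge. The Monge inequality is automatic for convex depth-only stress, and becomes a separate requirement once stress depends on the SoC level. For regular models it also separates polynomial from NP-hard operation under uncertainty. Both conditions can be checked on a function of two variables, and can be imposed when a model is fitted to aging data. It remains open whether the hardness result holds with convex state costs.

\appendices
\section{Stress that depends on timing}\label{app:time}
\begin{proof}[Proof of Theorem~\ref{thm:time}]
For a profile with distinct entries, Lemma~\ref{lem:cross} determines the arcs, so the cost is well defined. The global minimum and maximum of such a profile are never deleted. Sufficiency follows from Theorem~\ref{thm:main}.

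Suppose a convex extension exists. It is continuous in the open cube. Fix $0<a<b<1$; the case $a>b$ is symmetric. We approach profiles with values in $\{a,b\}$ by profiles with distinct entries. Call an arc \emph{long} if it joins a level near $a$ and a level near $b$. The other arcs contribute nothing in the limit.

Let $i<j$, and take the profile equal to $a$ up to time $i$ and to $b$ afterwards. By Lemma~\ref{lem:cross}, each small perturbation has exactly one long arc. For a strictly increasing perturbation, this is $1\to T$. If $i$ is made the global minimum and $j$ the global maximum, Lemma~\ref{lem:cross} with $(u,v)=(s_i,s_j)$ shows that it is the residue arc $i\to j$. Hence $H_{ij}(a,b)=H_{1T}(a,b)$. Put $W=H_{1T}$.

Now let $1<i<j<T$. Take the profile equal to $b$ before time $i$, to $a$ on $i,\dots,j-1$, to $b$ on $j,\dots,T-1$, and to $a$ at $T$. Each small perturbation has one long upward arc and two long downward arcs. We compare two perturbations.
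\begin{itemize}
\item Make $i$ the global minimum and $j$ the global maximum. The long upward arc is then the residue arc $i\to j$, so no full cycle is long. The cost tends to $W(a,b)+2W(b,a)$.
\item Make $s_1$ the largest entry, $s_j$ the second largest, $s_T$ the smallest and $s_i$ the second smallest. Lemma~\ref{lem:cross} with $(u,v)=(s_T,s_1)$ shows that the residue is the single arc $1\to T$. With $(u,v)=(s_i,s_j)$, it gives an arc from $\{i,T\}$ to $\{1,j\}$. This arc must be $i\to j$, and it belongs to a full cycle. The cost tends to $F_{ij}(a,b)+W(b,a)$.
\end{itemize}
Thus $F_{ij}(a,b)=W(a,b)+W(b,a)$. By continuity these identities hold on the closed square, so the cost is $f_T$ for the stress $W$. By Lemma~\ref{lem:cell}, $f_T$ is continuous. It agrees with the convex extension on the open cube and is therefore convex. Theorem~\ref{thm:main} shows that $W$ is convex and Monge.
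\end{proof}

\section{Hardness without the Monge inequality}\label{app:hard}
\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
We reduce from computing the independence number $\alpha(G)$ of a graph $G$ with vertex set $\{1,\dots,N\}$ and edge set $E$, which is NP-hard~\cite{karp}. The common part of the profile stores a set of vertices in its residue. Each scenario then tests one edge.

\emph{Step 1: local coordinates.} State costs can cancel the calendar term, so assume $g=0$. By~\eqref{eq:test}, $\partial_a\partial_b\Psi>0$ at some rational point $(a_0,b_0)\in(0,1)^2$ off the diagonal. Replacing $s$ by $1-s$ if necessary, assume $a_0<b_0$. Fix rational $r,\gamma>0$ such that $a_0+r<b_0-r$ and
\[
\gamma\le\partial_a\partial_b\Psi\le2\gamma\quad\text{on }[a_0,a_0+r]\times[b_0-r,b_0].
\]
These constants depend only on $\Psi$. Put $\delta=r/(2N+2)$, $A(x)=a_0+\delta x$ and $B(y)=b_0-\delta y$. Measure all costs in units of $\gamma\delta^2$, and let
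\[
K(x,y)=\Psi(A(x),B(y))/(\gamma\delta^2).
\]
Then $\rho=-\partial_x\partial_yK$ lies in $[1,2]$ on $[0,2N+2]^2$. The \emph{mass} of a region is the integral of $\rho$ over it.

Let $M_i\in[\frac14,\frac12]$ be the mass of $P_i=[2i,2i+\frac14]\times[2i-1,2i]$. By the intermediate value theorem, there is $\theta_i\in[\frac16,\frac23]$ such that $Q_i=[2i+\frac14,2i+1]\times[2i,2i+\theta_i]$ also has mass $M_i$. We ignore the grid until Step 5.

\emph{Step 2: the common path.} Use infinite state costs to force the first $4N+1$ levels to be
\[
A(x_1),B(y_1),\dots,A(x_{2N}),B(y_{2N}),A(x_{2N+1}).
\]
Here $x_j=y_j=j$ for odd $j$, and
\[
x_{2i}=2i+\xi_i/4,\qquad y_{2i}=2i+\theta_i\eta_i,
\]
where $\xi,\eta\in\{0,1\}^N$ are the decisions. This oscillation has strictly decreasing amplitude.

Append a last level $B(y)$ with $y_{k-1}<y\le y_k$, where $2\le k\le2N+1$. Rule 2 deletes the pairs $B(y_j),A(x_{j+1})$ for $j=2N,\dots,k$, and nothing else. The downward arcs are $B(y_j)\to A(x_{j+1})$, $1\le j\le2N$, whatever $y$ is. The upward arcs cost
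\[
\Gamma(y)=\sum_{j<k}K(x_j,y_j)+K(x_k,y)+\sum_{j=k}^{2N}K(x_{j+1},y_j).
\]

\emph{Step 3: reading one decision.} The function $\Gamma$ is continuous. Define the staircase $x(y)=x_k$ on $(y_{k-1},y_k]$. Between breakpoints,
\[
\Gamma'(y)=\partial_yK(0,y)-\int_0^{x(y)}\rho(x,y)\,dx .
\]
So $\Delta_i(\xi,\eta)=\Gamma(2i)-\Gamma(2N+1)$ equals a constant plus the mass of
\[
\{(x,y):2i\le y\le2N+1,\ 0\le x\le x(y)\}.
\]
Put $e_i=\Delta_i(\xi,\eta)-\Delta_i(0,0)$. The pair $(\xi_l,\eta_l)$ affects the staircase only for $2l-1<y<2l+1$, and changes this mass by at most $2$. Hence $|e_i|\le2N$.

Changing $(\xi_l,\eta_l)$ from $(0,0)$ to $(1,1)$ adds $P_l$ to the region under the staircase and removes $Q_l$. For $l>i$ the two changes cancel in $\Delta_i$. For $l=i$ only the removal counts, and for $l<i$ neither does. Therefore
\begin{equation}\label{eq:read}
e_i=-M_i\xi_i\qquad\text{whenever }\xi=\eta .
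\end{equation}

\emph{Step 4: the scenarios.} Let $\pi=1/(100N^3)$. For each edge $\{i,l\}$, add a leaf of probability $\pi$. Its allowed levels are $B(2i)$ and $B(2l)$, with state costs $-\Delta_i(0,0)$ and $-\Delta_l(0,0)$. One further leaf carries the remaining probability and allows only $B(2N+1)$, at zero state cost. Let $f^0(\xi,\eta)$ be the degradation cost on the path to this leaf. With optimal choices at the leaves, the expected degradation plus the expected state cost of the leaves is
\[
f^0(\xi,\eta)+\pi\sum_{\{i,l\}\in E}\min(e_i,e_l).
\]
The only arcs in $f^0$ that depend on two decisions are $A(x_{2i})\to B(y_{2i})$. So $f^0$ is an affine function of $(\xi,\eta)$ minus $\sum_iR_i\xi_i\eta_i$, where $R_i\ge1/24$ is the mass of $[2i,2i+\frac14]\times[2i,2i+\theta_i]$. The state costs on the common path can add any affine function of $(\xi,\eta)$. Choose them so that the total is
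\[
J=\sum_i\frac{R_i}{2}(\xi_i-\eta_i)^2-\frac{\pi}{8}\sum_i\xi_i+\pi\sum_{\{i,l\}\in E}\big[\min(e_i,e_l)+M_i\xi_i+M_l\xi_l\big].
\]
If $\xi\ne\eta$, then $J\ge\frac1{48}-\pi N/8-\pi N^3>0$. If $\xi=\eta$, then~\eqref{eq:read} gives
\[
J=\pi\Big(\sum_{\{i,l\}\in E}\min(M_i,M_l)\,\xi_i\xi_l-\frac18\sum_i\xi_i\Big).
\]
Since $M_i\ge1/4$, if both ends of an edge are selected, dropping one of them lowers this expression. Hence $\min J=-\pi\alpha(G)/8$.

\emph{Step 5: rounding.} The mass of a rectangle is a signed sum of four values of $K$, and the mass of $Q_i$ grows with $\theta_i$ at rate at least $3/4$. So, for an integer $L$ polynomial in $N$, we can compute in polynomial time a multiple of $1/L$ within $2/L$ of each $\theta_i$. Likewise we can compute a rational within $1/L$ of each finite state cost. Use these values in place of the exact ones.

For large $L$ the arcs of each policy are unchanged. The function $\Psi$ is Lipschitz on the rectangle of Step 1 and on its transpose. So the cost of each policy changes by $O(N^2/L)$ units. This is below $\pi/64$ for a suitable $L=\Theta(N^5)$. All allowed levels now lie on a uniform grid with $m=O(N^6)$. A policy within $\pi/64$ units of the new optimum has cost within $\pi/32$ of $-\pi\alpha(G)/8$, and evaluating this cost determines $\alpha(G)$. In the original units, the required accuracy is $\pi\gamma\delta^2/64=\Theta(N^{-5})$.
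\end{proof}

\section{A single scenario}\label{app:dp}
\begin{proof}[Proof of Theorem~\ref{thm:alg}(c)]
We use an interval recursion of the kind used to parse context-free languages~\cite{younger}. A \emph{point} is a pair of a time and a grid level. For points $P=(i,a)$ and $Q=(j,b)$, write $W(P,Q)=W(a,b)$. For $i<j$, consider all choices of intermediate levels, together with all sequences of deletions that reduce the list $i,\dots,j$ to $i,j$. Let $Z(P,Q)$ be the least value of
\[
\sum_{t=i+1}^{j}\big[c_t(s_t)+\psi_t(s_t-s_{t-1})\big]+\sum_{\text{recorded arcs}}W .
\]
If $j=i+1$, then $Z(P,Q)=c_j(b)+\psi_j(b-a)$. Otherwise, condition on the last deletion. Deletions between two surviving indices involve nothing outside them, so the gaps between survivors can be optimized separately. Thus $Z(P,Q)$ is the minimum of the quantities
\begin{gather*}
Z(P,R)+Z(R,Q)+W(R,R),\\
Z(P,R)+Z(R,R')+Z(R',Q)+W(R,R')+W(R',R).
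\end{gather*}
The first ranges over points $R$ for which Rule 1 applies to $P,R,Q$. The second ranges over pairs for which Rule 2 applies to $P,R,R',Q$. All values of $Z$ are found in $O((Tm)^4)$ operations.

A residue is a sequence of points from time $1$ to time $T$ in which no rule applies to any three or four consecutive points. The least cost of a schedule with a given residue is $c_1(s_1)$ plus the sum of $Z+W$ over its consecutive pairs. Minimizing over residues is a shortest path problem in an acyclic graph whose states hold the last (at most) three points. This graph has $O((Tm)^4)$ arcs.
\end{proof}

\end{document}
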